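\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Estimation of the Index and Volatility of\\[3pt] Partially Observed Time-Changed SDEs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study an SDE that is time-changed by an inverse $\alpha$-stable subordinator and observed with Gaussian noise at $n$ equally spaced times in a fixed interval. We prove that the minimax rate for estimating $\alpha$ is $n^{-\alpha/(2+2\alpha)}$. It is attained by an explicit estimator that uses neither the coefficients of the SDE nor the noise level. When the volatility $\sigma$ is constant, we prove that the exact likelihood for $(\alpha,\sigma)$ is locally asymptotically mixed normal, with a non-diagonal rate matrix and Mittag-Leffler distributed information. The optimal rate for $\sigma$ is then slower by a factor $\log n$. We also prove a Bernstein--von Mises theorem, which shows that Bayesian estimators of both parameters are asymptotically efficient.
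\end{abstract}

\section{Introduction}

A diffusion run on the clock of an inverse $\alpha$-stable subordinator stands still during intervals of every scale, called traps, and moves only on a set of times of dimension $\alpha$. It is a standard model of subdiffusion in physics \cite{mk} and of stale prices in finance \cite{mag}. In applications the index $\alpha$ often has to be measured from a single path recorded with error. This is difficult: the time-averaged mean square displacement grows linearly in the lag whatever the value of $\alpha$ \cite{he}, and noise conceals the traps \cite{jeon}.

Zhao and Jasra \cite{zj} recently gave score-based and multilevel Bayesian algorithms for time-changed stochastic differential equations (SDEs) observed with noise. Their analysis concerns the Monte Carlo error for a fixed data set. In their experiments $\alpha$ and the volatility $\sigma$ are set by hand, and they leave inference for $\alpha$ to future work. This article addresses the statistical questions behind that task. How accurately can $\alpha$ and $\sigma$ be recovered from one noisy path, and does the posterior distribution achieve that accuracy?

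Without noise, $\alpha$ can be estimated by counting constant periods \cite{kk}. With noise, many methods have been compared by simulation \cite{andi}, but we know of no optimal rate or likelihood theory. The closest theory is for Gaussian signals. Gloter and Jacod \cite{gj} proved local asymptotic normality at rate $n^{-1/4}$ for the volatility of a noisy Brownian motion; see also \cite{reiss}. For noisy fractional Brownian motion, rates and efficiency are treated in \cite{gh,ck,st}, and the need for non-diagonal rate matrices in self-similar models was shown in \cite{bf}. Noisy processes with absolutely continuous clocks are studied in \cite{bull}. In our problem the clock is singular, the increments are neither Gaussian nor stationary, and the likelihood has no closed form. Moreover, all but a vanishing fraction of the observed increments are pure noise.

We make three contributions. First, we construct an estimator of $\alpha$ with error of order $n^{-\alpha/(2+2\alpha)}$, for unknown state-dependent coefficients. Second, for constant volatility, we prove local asymptotic mixed normality (LAMN) of the exact likelihood. This shows that the rate is optimal and gives the sharp efficiency bound. Third, we prove that the posterior distribution attains the bound. All results concern high-frequency sampling on a fixed interval.

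Several tools are borrowed. We use pre-averaging \cite{preav}, reduction to white noise as in \cite{reiss}, perturbation of Poisson intensities \cite{last}, and a splitting construction in the spirit of \cite{num}. The principle that asymptotic normality of a likelihood can survive a loss of information goes back to \cite{ly}. The new steps are an estimating equation that is valid whatever the hidden state of the clock, a proof that short traps carry negligible information, and a conditional central limit theorem obtained by cutting the path inside long traps.

Section \ref{sec:problem} sets out the model, Section \ref{sec:method} constructs the estimator and Section \ref{sec:theory} states the results. All proofs are in Appendix \ref{app}.

\section{Problem formulation}\label{sec:problem}

\subsection{Model}

Let $B$ be a standard $d$-dimensional Brownian motion and $D$ an independent subordinator with $\E e^{-xD_s}=e^{-sx^\alpha}$. Put $L_t=\inf\{s:D_s>t\}$ and let
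\begin{equation}\label{eq:sde}
dX_t=a(X_t)\,dL_t+\sigma(X_t)\,dB_{L_t},\qquad X_0=x_0\in\R^d .
\end{equation}
Equivalently $X_t=Z_{L_t}$, where $dZ_s=a(Z_s)ds+\sigma(Z_s)dB_s$ \cite{kob}. We call $s$ operational time. The traps are the jumps of $D$. We observe
\[
Y_i=X_{i/n}+\nu\xi_i,\qquad i\in\{1,\dots,n\},
\]
where the $\xi_i$ are independent standard Gaussian vectors, independent of $(B,D)$. Fix $K>1$ and a non-degenerate compact interval $\mathsf A\subset(0,1)$.
\begin{itemize}
\item[(\textbf{A1})] We have $\alpha\in\mathsf A$ and $\nu\in[1/K,K]$. The functions $a$ and $\sigma$ are $K$-Lipschitz and bounded by $K$ (in operator norm for $\sigma$), and $\sigma\sigma^\top\succeq K^{-2}\mathrm{Id}$.
\end{itemize}
For the likelihood theory we add the following assumption.
\begin{itemize}
\item[(\textbf{A2})] We have $\sigma(x)=\sigma\,\mathrm{Id}$ for a constant $\sigma\in[1/K,K]$, and $x_0$ and $\nu$ are known.
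\end{itemize}
Together these cover subdiffusion in a bounded force field and the log-price in the subdiffusive Black--Scholes model.

\subsection{Likelihood-Based Parameter Estimation}

Under (A2) the parameter $\theta=(\alpha,\log\sigma^2)$ ranges over a rectangle $\Theta$. Write $\PP_\theta$ for the law of $Y_{1:n}$ and $p_\theta$ for its density. The drift may be fixed. It may also be integrated out against a prior, independent of $\theta$, on a parametric family of drifts satisfying (A1).

For $\theta_0=(\alpha_0,\log\sigma_0^2)$ in the interior of $\Theta$ and $v\in\R^2$, set
\begin{equation}\label{eq:local}
T=\Big(\frac{n\sigma_0^2}{\nu^2}\Big)^{1/(1+\alpha_0)},\qquad N=T^{\alpha_0},\qquad
\theta_n(v)=\theta_0+N^{-1/2}\big(v_1,\;v_2+v_1\log T\big).
\end{equation}
Our objective is to find the limit of the likelihood ratios $p_{\theta_n(v)}/p_{\theta_0}$.

\subsection{Bayesian Parameter Estimation}

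Let $\overline\pi$ be a continuous and positive prior density on $\Theta$. The posterior density is proportional to $p_\theta(Y_{1:n})\overline\pi(\theta)$. We write $\Pi_n$ for the posterior law of the local parameter $v$ in \eqref{eq:local}.

\section{Methodology}\label{sec:method}

The estimator uses only the first coordinate of the data, which in this section is also denoted by $Y_i$.

\subsection{On the Inverse Subordinator}

Divide the data into cells of $m$ observations, each of duration $h=m/n$. About $h^{-\alpha}$ cells contain movement, and across such a cell $X$ moves by about $h^{\alpha/2}$. Averaging over a cell reduces the noise to order $m^{-1/2}$. Signal and noise balance when
\[
\lambda:=mh^\alpha
\]
is of order one, that is, when $m\asymp h^{-\alpha}\asymp n^{\alpha/(1+\alpha)}$. This suggests the rate $m^{-1/2}$.

To reach it we use the following identity. Let $F_1,F_2$ be bounded and compactly supported, and vanish on $[0,t_0]$. Suppose that the support of $F_2$ lies to the right of that of $F_1$. Then, conditionally on the history of $(B,D)$ up to operational time $L_{t_0}$,
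\begin{equation}\label{eq:renewal}
\E\Big[\int F_1\,dL\int F_2\,dL\Big]=\E\int F_1(t)\Big\{\frac1{\Gamma(\alpha)}\int_t^\infty F_2(t')(t'-t)^{\alpha-1}dt'\Big\}dL_t .
\end{equation}
To see this, write $\int F_i\,dL=\int F_i(D_s)ds$, apply the Markov property at $s$, and recall that $D$ has potential density $t^{\alpha-1}/\Gamma(\alpha)$. The identity links fourth and second moments of $X$, however long the current trap has left to run.

\subsection{Pre-Averaging and Selection of Cells}

Let $\phi(x)=\sin(\pi x)$ on $[0,1]$ and $\phi=0$ elsewhere. For $e\in\{0,1\}$ and functions $f,g$ on $[0,1]$ define
\[
Y_k^e[f]=\sum_{\substack{1\le i\le m-2\\ i\equiv e\ (\mathrm{mod}\ 2)}}f(i/m)\,(Y_{km+i+2}-Y_{km+i}),\qquad
A_k[g]=m\,Y_k^0[\phi]\,Y_k^1[\phi g].
\]
The two factors of $A_k[g]$ use disjoint observations, so the noise causes no bias.

Most cells must be discarded, because they contribute only noise. A single threshold would have to grow with $n$, so we test the past of each cell at all dyadic lags. With $\bar Y_k=m^{-1}\sum_{i=(k-1)m+1}^{km}Y_i$, put
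\[
w_k=\prod_{j\ge1:\;2^j<k}\one\big\{|\bar Y_k-\bar Y_{k-2^j}|>j\,m^{-1/2}\big\}.
\]
The weight $w_k$ depends only on data up to time $kh$, so it does not disturb \eqref{eq:renewal}.

\subsection{The Estimator}

For $j\in\{2,3\}$, $\gamma\in\mathsf A$ and $x\in[0,1]$ let
\[
\rho_{j,\gamma}(x)=\frac1{\Gamma(\gamma)}\int_0^1\phi(y)^2(j+y-x)^{\gamma-1}dy .
\]
With sums over $1\le k\le n/m-4$, define
\begin{align*}
\Psi_1(\gamma)&=\sum_kw_k\big\{A_k[\rho_{2,\gamma}]A_{k+3}[1]-A_k[\rho_{3,\gamma}]A_{k+2}[1]\big\},\\
\Psi_2(\gamma,\kappa)&=\sum_kw_k\big\{A_k[1]A_{k+2}[1]-\kappa A_k[\rho_{2,\gamma}]\big\}.
\end{align*}

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item With $m=\lceil n^{2/3}\rceil$, compute $V=\sum_k(\bar Y_{k+3}-\bar Y_k)^4$. Let $\tilde\alpha$ be the point of $\mathsf A$ nearest to $\log V/\log h$.
\item Reset $m$ to the largest power of two not exceeding $n^{\tilde\alpha/(1+\tilde\alpha)}$, and $h$ to $m/n$.
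\item Let $\hat\alpha$ be the smallest minimizer of $|\Psi_1|$ on $\mathsf A$.
\item Under (A2), solve the linear equation $\Psi_2(\hat\alpha,\hat\kappa)=0$ and put $\hat\sigma^2=\hat\kappa/(mh^{\hat\alpha})$.
\end{enumerate}
If a step is undefined, the algorithm returns an arbitrary value.

\section{Theoretical Results}\label{sec:theory}

\begin{theorem}\label{thm:rate}
With the supremum taken over all models satisfying (A1),
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\;\sup\PP\big(|\hat\alpha-\alpha|>R\,n^{-\alpha/(2+2\alpha)}\big)=0 .
\]
Over the models satisfying (A1--2), the same holds with $|\hat\sigma^2-\sigma^2|/\log n$ in place of $|\hat\alpha-\alpha|$.
\end{theorem}

The rate for $\hat\alpha$ also holds in the numerical model of \cite{zj}, where $a(x)=\mu x$, $\sigma(x)=\sigma x$ and $x_0>0$. Clipping $x$ to $[1/r,r]$ in the coefficients gives (A1) for some $K$, and the probability that this changes the path on $[0,1]$ vanishes as $r\to\infty$.

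Below, $\zeta$ is a standard Gaussian vector in $\R^2$ that is independent of the Mittag-Leffler variable $L_1$.

\begin{theorem}\label{thm:lamn}
Assume (A1--2) and let $\theta_0$ be interior to $\Theta$. There are a positive definite $2\times2$ matrix $I$, depending only on $(\alpha_0,d)$, and statistics $(\Delta_n,\Lambda_n)$, not depending on the drift, with the following properties under $\PP_{\theta_0}$. For every bounded sequence $v_n$,
\[
\log\frac{p_{\theta_n(v_n)}}{p_{\theta_0}}(Y_{1:n})=v_n^\top\Delta_n-\tfrac12\Lambda_n\,v_n^\top Iv_n+o_P(1).
\]
Moreover $\Lambda_n\to L_1$ in probability, and $(\Delta_n,\Lambda_n)$ converges in law to $((L_1I)^{1/2}\zeta,\,L_1)$.
\end{theorem}

\begin{theorem}\label{thm:bvm}
Under the assumptions of Theorem \ref{thm:lamn}, the total variation distance between $\Pi_n$ and
\[
\mathcal N\big((\Lambda_nI)^{-1}\Delta_n,\;(\Lambda_nI)^{-1}\big)
\]
tends to zero in $\PP_{\theta_0}$-probability. This remains true if the data are generated with a drift satisfying (A1) other than the one used in the likelihood.
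\end{theorem}

\begin{cor}\label{cor}
Make the same assumptions. For any estimators $(\check\alpha,\check\sigma^2)$, let $e_n$ be either $\sqrt N(\check\alpha-\alpha)$ or $\sqrt N\log(\check\sigma^2/\sigma^2)/\log T$. For every bounded, continuous and non-decreasing $\mathsf w:[0,\infty)\to[0,\infty)$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|v|\le R}\E_{\theta_n(v)}\mathsf w(|e_n|)\;\ge\;\E\,\mathsf w\Big(|\zeta_1|\sqrt{(I^{-1})_{11}/L_1}\Big).
\]
The posterior medians of $\alpha$ and $\sigma^2$ attain equality.
\end{cor}

The main implication is that neither rate in Theorem \ref{thm:rate} can be improved, including the logarithm. As $\alpha\uparrow1$ the exponent $\alpha/(2+2\alpha)$ tends to the value $1/4$ of \cite{gj}. The attainable precision is random and is governed by the operational time $L_1$ that the path has used. Since $\E[1/L_1]=\infty$, no estimator of $\alpha$ has mean square error $\mathcal O(1/N)$ uniformly in $v$. Theorems \ref{thm:lamn} and \ref{thm:bvm} also show that equal-tailed credible intervals for $\alpha$ and $\sigma$ have asymptotically exact coverage.

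The proof identifies $I$ as a limit and does not give a closed form; the posterior can be used without knowing it. We do not prove LAMN for state-dependent volatility, and we make no claim about the global maximizer of the likelihood.

\appendix

\section{Proofs of the Main Results}\label{app}

\subsection{Preliminaries}\label{app:pre}

The positive constants $c,C$ may change from line to line and do not depend on $n$. In Sections \ref{app:pre} and \ref{app:rate}, constants and $O_P$ bounds are uniform under (A1), and $X,Z$ denote first coordinates where appropriate. For a signed measure, $\|\cdot\|$ is the total variation norm.

By Girsanov's theorem, applied given $D$, the model on $[0,1]$ has a density $G$ with respect to the model with zero drift, and
\begin{equation}\label{eq:girs}
G>0,\qquad \E[G\mid D]=1,\qquad \E G^2\le\E e^{CL_1}\le C .
\end{equation}
If the drift has a prior, $G$ is averaged over that prior. An event of probability $p$ without drift therefore has probability at most $C\sqrt p$ with drift. Hence we take $a=0$ in Sections \ref{app:pre} and \ref{app:rate}.

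For $h\in(0,1]$ put
\[
r_k=D_{L_{kh}}-kh,\qquad \iota_k=\one\{r_k<4h\},\qquad \mathsf n=\sum_{0\le k\le1/h}\iota_k .
\]
Let $\E_k$ denote expectation given $(B,D)$ up to operational time $L_{kh}$ and the noise up to time $kh$. Under this conditioning, $t\mapsto L_{kh+t}-L_{kh}$ is a copy of $L$ delayed by $r_k$. For $p\ge1$,
\begin{equation}\label{eq:basic}
\E_k(L_{(k+4)h}-L_{kh})^p\le Ch^{\alpha p}\iota_k,\qquad \|\mathsf n\|_p\le Ch^{-\alpha},\qquad \PP(L_1\le x)\le2x .
\end{equation}
The first bound is scaling. For the second, let $z_k=L_{(k+5)h}-L_{kh}$. Then $ch^\alpha\iota_k\le\E_kz_k$ and $\sum z_k\le5L_6$, and the convexity inequality $\|\sum\E_kz_k\|_p\le C\|\sum z_k\|_p$ of \cite{burk} applies. The third is Markov's inequality for $1-e^{-D_x}$.

Define $\bar X_k$ in the same way as $\bar Y_k$, for all $k\ge1$.

\begin{lem}\label{lem:ball}
For $k'<k$ and $x>0$,
\[
\PP(|\bar X_k-\bar X_{k'}|\le x\mid D)\le2\Big(\frac{x^2}{L_{(k-1)h}-L_{k'h}}\Big)^{1/(2K^4)} .
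\]
\end{lem}

\begin{proof}
Given $D$, the difference equals $\int f\,dZ$ for a deterministic $f$ that equals one on $[L_{k'h},L_{(k-1)h}]$. The function $\Upsilon(t,y)=t^{-1/(2K^4)}\exp\{-y^2/(2K^2t)\}$ satisfies $\frac12\varsigma\,\partial_y^2\Upsilon\le\partial_t\Upsilon$ for all $\varsigma\in[K^{-2},K^2]$. Hence $\Upsilon(x^2+\int_s^\infty f^2,\int_0^sf\,dZ)$ is a supermartingale in $s$. Apply Markov's inequality to its terminal value.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{lem}\label{lem:weights}
(i) We have $\tilde\alpha-\alpha=O_P(1/\log n)$.

(ii) Suppose that $m$ is deterministic and $\lambda$ stays in a compact subset of $(0,\infty)$. Then $\sum_kw_k=O_P(m)$ and $\big(\sum_kw_k\one\{r_k\le h/2\}\big)^{-1}=O_P(1/m)$.
\end{lem}

\begin{proof}
Fix a small $\delta>0$. For $1\le i\le\delta h^{-\alpha}$ put $s_i=ih^\alpha$ and $k_i=\lfloor D_{s_i}/h\rfloor$. Call $i$ a \emph{hit} if $D_{s_i}-D_{s_{i-1}}\ge h$ and $D_{s_i}-k_ih\in(0,h/2]$. Different hits have different $k_i\ge1$, and each has $r_{k_i}\le h/2$. The density of $D_1$ is bounded below on $[1,3]$, so each $i$ is a hit with conditional probability at least $c$ given the past. Also $\PP(D_\delta>1/2)\le C\delta$. Thus, outside an event of probability $C\delta+o(1)$, there are at least $c\delta h^{-\alpha}/2$ hits, and all their $k_i$ lie in the range of summation.

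(i) The variable $L_{(k_i+2)h}-L_{k_ih}$ is at least the time that $D$ needs after $s_i$ to advance by $h$. That time has the law of $h^\alpha L_1$. By Lemma \ref{lem:ball} and \eqref{eq:basic},
\[
\PP(|\bar X_{k_i+3}-\bar X_{k_i}|\le xh^{\alpha/2})\le Cx^c,\qquad 0<x<1 .
\]
Choose $x$ so small that, by Markov's inequality, at most $c\delta h^{-\alpha}/4$ indices $i$ have this property, with probability at least $1-\delta$. It follows that $h^{-\alpha}\sum_k(\bar X_{k+3}-\bar X_k)^4$ is bounded away from zero in probability. Its expectation is bounded, by \eqref{eq:basic}. The corresponding sum of fourth powers of the noise is $O_P(h^{-1}m^{-2})=O_P(1/n)=o_P(h^\alpha)$. By Minkowski's inequality $\log V=\alpha\log h+O_P(1)$.

(ii) \emph{Upper bound.} Let $j(k)$ be the largest $j\ge1$ such that $2^j<k$ and $L$ is constant on $[(k-2^j-1)h,kh]$, with $j(k)=0$ if there is none. The test at that lag sees only noise, so $\E[w_k\mid B,D]\le2e^{-cj(k)^2}$. If $j(k)=j$, then $\iota_{k'}=1$ for some $k'\in[k-2^{j+1}-1,k)$. So at most $2^{j+2}\mathsf n$ indices have $j(k)=j$, and $\E\sum w_k\le Ch^{-\alpha}\le Cm$.

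\emph{Lower bound.} For $j\ge2$, call $i$ \emph{$j$-bad} if $2^j<k_i$ and $|\bar X_{k_i}-\bar X_{k_i-2^j}|\le2jm^{-1/2}$. The reversed process $s\mapsto D_{s_i}-D_{(s_i-s)-}$ is a copy of $D$ on $[0,s_i]$. Extend it independently beyond $s_i$ and let $L'$ be its inverse. On $\{2^j<k_i\}$,
\[
L_{(k_i-1)h}-L_{(k_i-2^j)h}\ge L'_{2^jh}-L'_{2h}.
\]
By scaling and \eqref{eq:basic}, the right side is below $h^\alpha2^{j\alpha/2}$ with probability at most $C2^{-j\alpha/2}$. Lemma \ref{lem:ball} now gives $\PP(i\text{ is $j$-bad})\le C2^{-cj}$. Let $\mathcal K$ be the set of the $k_i$ for hits $i$ that are not $j$-bad for any $j>J$. For $J$ large, $\#\mathcal K\ge c\delta h^{-\alpha}/4$ outside a further event of probability $\delta$.

Condition on $(B,D)$. The noise terms $\bar\xi_k=\sqrt m(\bar Y_k-\bar X_k)$ are independent $\mathcal N(0,\nu^2)$ variables. Fix $k\in\mathcal K$ and a value of $\bar\xi_k$ in $[-\frac12,\frac12]$. The tests in $w_k$ are then independent. A test with $j\le J$ is passed with probability at least $\PP(|\bar\xi_1|>J)$. A test with $j>J$ is passed if $|\bar\xi_{k-2^j}|\le j/2$. Hence $\E[w_k\mid B,D]\ge c_J>0$. Each $w_k$ shares noise variables with at most $C\log^2n$ others, so $\sum_{k\in\mathcal K}w_k$ has conditional variance at most $Cm\log^2n$. Chebyshev's inequality completes the proof.
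\end{proof}

Put $\sigma_k^2=(\sigma\sigma^\top)_{11}(X_{kh})$ and
\begin{equation}\label{eq:U}
U_k[g]=m\,\E_k\int(\phi^2g)(t/h-k)\,dL_t=\frac{\lambda}{\Gamma(\alpha)}\int_{x>r_k/h}(\phi^2g)(x)\,(x-r_k/h)^{\alpha-1}dx .
\end{equation}
The next lemma places no restriction on $\lambda$.

\begin{lem}\label{lem:mom}
Let $m\ge4$ be deterministic, $p\ge2$, $R\ge1$ and $j\in\{2,3\}$. Let $g$ be bounded by one and $1$-Lipschitz. Restricted to the event $\{\sum w_k\le Rm\}$, the sums
\[
\sum_kw_k\big(A_k[g]-\sigma_k^2U_k[g]\big),\qquad \sum_kw_k\big(A_k[g]A_{k+j}[1]-\lambda\sigma_k^4U_k[g\rho_{j,\alpha}]\big)
\]
have $L^p$ norms at most $C_{p,R}\sqrt m\,(1+\lambda)^{1/2}$ and $C_{p,R}\sqrt m\,(1+\lambda)^{3/2}$ respectively.
\end{lem}

\begin{proof}
For $f\in\{\phi,\phi g\}$, the variable $Y_k^e[f]$ is the sum of $\int f_k^e\,dX$ and a Gaussian noise term of variance at most $C/m$. Here $f_k^e$ is a step function supported in $(kh,(k+1)h]$, within $C/m$ of $f(\cdot/h-k)$. By \eqref{eq:basic},
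\begin{equation}\label{eq:Amom}
(\E_k|A_{k+i}[g]|^q)^{1/q}\le C_q(1+\lambda\iota_k),\qquad 0\le i\le3,\quad q\ge1 .
\end{equation}
The four noise terms in $A_k[g]A_{k+j}[1]$ are centered and independent, so they drop out of the conditional means.

Condition also on $D$ and put $\ell=L_{(k+4)h}-L_{kh}$. Each of the four integrals has $L^4$ norm at most $C\ell^{1/2}$. Freezing $\sigma$ at $\sigma(X_{kh})$ changes it by at most $C\ell$ in $L^4$. The frozen integrals are jointly Gaussian and are independent between cells. The two in cell $k$ have covariance $\sigma_k^2\int(\phi^2g)(t/h-k)dL_t+O(\ell/m)$, and similarly in cell $k+j$. Now \eqref{eq:renewal} and \eqref{eq:basic} give
\begin{align*}
|\E_kA_k[g]-\sigma_k^2U_k[g]|&\le C\lambda\iota_k(m^{-1}+h^{\alpha/2}),\\
|\E_k(A_k[g]A_{k+j}[1])-\lambda\sigma_k^4U_k[g\rho_{j,\alpha}]|&\le C\lambda^2\iota_k(m^{-1}+h^{\alpha/2}).
\end{align*}
Since $\|\mathsf n\|_p\le Cm/\lambda$ and $h^\alpha=\lambda/m$, the sums of these errors obey the stated bounds.

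It remains to bound the sums of the terms centered by $\E_k$. Replace $w_k$ by $w_k\one\{\sum_{k'\le k}w_{k'}\le Rm\}$, and split the sums according to $k$ modulo $4$. Each part is a martingale. The Rosenthal--Burkholder inequality \cite{burk} and \eqref{eq:Amom} bound the $L^p$ norms by $C(Rm+\lambda^2h^{-\alpha})^{1/2}$ and $C(Rm+\lambda^4h^{-\alpha})^{1/2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma \ref{lem:weights}(i), with probability arbitrarily close to one the selected $m$ is one of boundedly many powers of two, for which $\lambda$ lies in a fixed compact subset of $(0,\infty)$. By a union bound we may take $m$ to be deterministic with this property. Then \eqref{eq:U} and Lemma \ref{lem:weights}(ii) show that $m^{-1}\sum w_kU_k[1]$ and its reciprocal are $O_P(1)$.

Apply Lemma \ref{lem:mom} to multiples of $\rho_{j,\gamma}$ and $\partial_\gamma\rho_{j,\gamma}$, and integrate in $\gamma$. Uniformly in $\gamma\in\mathsf A$,
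\[
\Psi_1(\gamma)=\lambda\sum_kw_k\sigma_k^4\,U_k[\rho_{2,\gamma}\rho_{3,\alpha}-\rho_{3,\gamma}\rho_{2,\alpha}]+O_P(\sqrt m).
\]
The derivative $\partial_\gamma\log(\rho_{3,\gamma}/\rho_{2,\gamma})(x)$ is an average of $\log(3+y-x)$ minus an average of $\log(2+y-x)$, both over $y\in(0,1)$. It is positive and continuous, and so is bounded below. The function in square brackets therefore has the sign of $\alpha-\gamma$ and modulus at least $c|\alpha-\gamma|$. As $|\Psi_1(\hat\alpha)|\le|\Psi_1(\alpha)|=O_P(\sqrt m)$, we obtain $\hat\alpha-\alpha=O_P(m^{-1/2})$.

Under (A2) put $\kappa_\theta=\sigma^2mh^\alpha$. In the same way, uniformly in $\gamma\in\mathsf A$ and $\kappa\in\R$,
\[
\Psi_2(\gamma,\kappa)=\sigma^2\sum_kw_kU_k[\kappa_\theta\rho_{2,\alpha}-\kappa\rho_{2,\gamma}]+(1+|\kappa|)\,O_P(\sqrt m).
\]
The main term has modulus at least $(c|\kappa-\kappa_\theta|-C|\gamma-\alpha|)\sum w_kU_k[1]$. Let $\mathcal A_R(\theta)$ be the event that $\sum w_k\le Rm$ and
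\[
|\Psi_1(\gamma)|+|\Psi_2(\gamma,\kappa)|\ge R^{-1}m\big(|\gamma-\alpha|+|\kappa-\kappa_\theta|\big)-R\sqrt m\quad\text{for all }\gamma\in\mathsf A,\ \kappa\in\R .
\]
The two expansions show that, uniformly in $\theta$,
\begin{equation}\label{eq:accept}
\lim_{R\to\infty}\liminf_{n\to\infty}\PP_\theta(\mathcal A_R(\theta))=1 .
\end{equation}
On this event $\hat\kappa$ exists, and we conclude that $\hat\kappa-\kappa_\theta=O_P(m^{-1/2})$. Finally, $\hat\sigma^2/\sigma^2=(\hat\kappa/\kappa_\theta)h^{\alpha-\hat\alpha}=1+O_P(m^{-1/2}\log n)$.
\end{proof}

The same events provide the tests that we need later.

\begin{lem}\label{lem:test}
Assume (A1--2), fix $\theta_0$ and $R$, and take $m=\lceil N\rceil$. For all large $n$ and all $v$ with $\theta_n(v)\in\Theta$, we have $\PP_{\theta_n(v)}(\mathcal A_R(\theta_0))\le C_R|v|^{-3}$.
\end{lem}

\begin{proof}
Let $\theta=\theta_n(v)$. In $\Psi_1(\alpha)$ and $\Psi_2(\alpha,\kappa_\theta)$ the terms involving $U_k$ cancel. Lemma \ref{lem:mom} and Markov's inequality give $\PP_\theta(\mathcal A_R(\theta_0))\le C_{p,R}\,x^p$ for every $p\ge2$, where
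\[
x=\frac{(1+\kappa_\theta)^{3/2}}{\sqrt m\,(|\alpha-\alpha_0|+|\kappa_\theta-\kappa_{\theta_0}|)} .
\]
We have $\kappa_{\theta_0}\asymp1$, $hT\asymp1$ and $\sqrt N\log(\kappa_\theta/\kappa_{\theta_0})=v_2+v_1\log(hT)$. If $\kappa_\theta/\kappa_{\theta_0}\in[\frac12,2]$, it follows that $x\le C/|v|$. If the ratio is smaller, then $x\le Cm^{-1/2}$. If it is larger, then $x\le C(\kappa_\theta/m)^{1/2}\le Ch^{\alpha/2}$. Since $|v|\le Cn$, in the last two cases $x\le Cn^{-c}\le C|v|^{-c}$. Take $p$ large, and use \eqref{eq:girs} to restore the drift.
\end{proof}

\subsection{Reduction to White Noise}

From now on assume (A1--2), and translate so that $x_0=0$. Operators act on each of the $d$ coordinates separately, and $W$ is a Brownian motion independent of everything else.

For $\mu\in L^2$ and a Hilbert--Schmidt operator $H$ into $L^2$, let $\mathsf N(\mu,H)$ be the law of $\int_0^\cdot U_t\,dt+W$, where $U$ is Gaussian with mean $\mu$ and covariance $HH^*$. Given a second pair $(\mu',H')$, put $E=H'-H$, $Q=(\mathrm{Id}+HH^*)^{-1/2}$ and
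\[
\beta=\|\mu'-\mu\|_2+\|Q(H'H'^*-HH^*)Q\|_\HS .
\]

\begin{lem}\label{lem:gauss}
If $\beta\le1/2$, the chi-square divergence of $\mathsf N(\mu',H')$ from $\mathsf N(\mu,H)$ is at most $C\beta^2$. Moreover,
\[
\|Q(H'H'^*-HH^*)Q\|_\HS\le2\min\{\|E\|_\HS,\|QH\|_\HS\|E\|_\op\}+\|E\|_\op\|E\|_\HS ,
\]
and $\|QH\|_\HS^2\le\operatorname{rank}H_0+\|H-H_0\|_\HS^2$ for every $H_0$ of finite rank.
\end{lem}

\begin{proof}
After whitening by $Q$ and diagonalizing, we compare the product of the laws $\mathcal N(\delta_i,1+x_i)$ with a product of standard Gaussians, where $\sum(\delta_i^2+x_i^2)\le\beta^2$. One plus the divergence is $\prod(1-x_i^2)^{-1/2}\exp\{\delta_i^2/(1-x_i)\}$, which gives the first claim. The second follows from $H'H'^*-HH^*=HE^*+EH^*+EE^*$ and $\|QH\|_\op\le1$. The third holds because $\|QH\|_\HS^2\le\sum\min(1,s_i^2)$, where the $s_i$ are the singular values of $H$.
\end{proof}

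Observing $\int_0^\cdot X_{\lceil nt\rceil/n}\,dt+\nu n^{-1/2}W$ on $[0,1]$ amounts to observing $Y_{1:n}$ and $n$ independent Brownian bridges. We therefore identify $\PP_\theta$ with the law of this process, and write $\PP_\theta^0$ when the drift is zero. Let $\Q_\theta$ be the law on $C[0,1]$ of
\[
\Y=\int_0^\cdot X_t\,dt+\nu n^{-1/2}W,\qquad X_t=\sigma B_{L_t}.
\]

\begin{lem}\label{lem:equiv}
We have $\sup_{\theta\in\Theta}\|\PP_\theta^0-\Q_\theta\|\to0$. The same holds for the joint laws with $L$.
\end{lem}

\begin{proof}
Condition on $L$ and normalize the noise. Apply Lemma \ref{lem:gauss} with $Hf(t)=\sqrt n\,\sigma\nu^{-1}\int_0^{L_t}f$, and with $H'$ defined by the clock $L_{\lceil nt\rceil/n}$. The operator $E$ is block diagonal over the $n$ sampling intervals. Block $i$ has squared Hilbert--Schmidt norm at most $C(L_{i/n}-L_{(i-1)/n})$. Hence $\|E\|_\HS^2\le CL_1$, and \eqref{eq:basic} with $h=1/n$ gives $\|E\|_\op^2=O_P(n^{-\alpha+\alpha/p})$ for every $p\ge1$.

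Define $H_0$ by the clock $L_{h\lfloor t/h\rfloor}$, where $h=n^{-1/(1+\alpha)}$. Then $\|QH\|_\HS^2\le d\,\mathsf n+CnhL_1=O_P(n^{\alpha/(1+\alpha)})$. Taking $p$ large shows that $\beta\to0$ in probability, uniformly in $\theta$.
\end{proof}

Replace $\Y_t$ by $\sqrt{nT}\,\nu^{-1}\Y_{t/T}$, for $t\le T$. We call these \emph{rescaled units}. By self-similarity, under $\theta_n(v)$ the rescaled observation has the law of $\int_0^\cdot B_{\ell(t)}dt+W$. Here $\ell$ is the inverse of a driftless subordinator with L\'evy density
\[
\pi_z(u)=e^{-z_2}\frac{\alpha_0+z_1}{\Gamma(1-\alpha_0-z_1)}\,u^{-1-\alpha_0-z_1},\qquad z=N^{-1/2}v .
\]
Thus both parameters act only on the intensity of the traps. Write $\Q[\pi]$ for the law of this observation on $[0,T]$ when the L\'evy density is $\pi$. For $0<\epsilon<1$, let $\pi_z^\epsilon$ equal $\pi_0$ on $(0,\epsilon]$ and $\pi_z$ on $(\epsilon,\infty)$.

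\subsection{Short Traps}

\begin{lem}\label{lem:short}
For every $r>0$, \ $\displaystyle\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{|v|\le r}\|\Q[\pi_z]-\Q[\pi_z^\epsilon]\|=0$.
\end{lem}

\begin{proof}
Fix $\epsilon'<\epsilon$. Join $\pi_z^\epsilon$ to $\pi_z^{\epsilon'}$ by the path $\pi^y$, $y\in[0,1]$, that equals $\pi_{yz}$ on $(\epsilon',\epsilon]$ and $\pi_z^\epsilon$ elsewhere. The function $\dot\psi=\partial_y\log\pi^y$ vanishes outside $(\epsilon',\epsilon]$ and satisfies $|\dot\psi(u)|\le C|z|(1+|\log u|)$. With $\alpha_\pm=\alpha_0\pm|z|$, we have $cu^{-1-\alpha_-}\le\pi^y(u)\le Cu^{-1-\alpha_+}$ on $(0,1]$.

\emph{Step 1: a more informative experiment.} Independently declare each trap of length $u$ to be a \emph{buffer} with probability $\min\{1,(u-1)_+^2\}$. Buffers arrive in operational time at a rate of order one. Neither this rate nor the density $q$ of their lengths depends on $y$. All other traps have length at most $2$.

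Cut the path at the end of each buffer. A block consists of an exponential operational time $\tau$, a Poisson configuration $\omega$ of other traps in $[0,\tau]$, and a final buffer. Let $|\omega|$ be the total length of the traps in $\omega$. Let $\ell_\omega$ be the clock within the block, so that $\ell_\omega(t)=\tau$ for $t\ge|\omega|$. Restart $B$ and $W$ at the beginning of the block. Define the \emph{record} of the block to consist of $\tau$, $b=B_\tau$, the duration $\mathsf t$ of the block, and
\[
\Y^\circ=\int_0^\cdot(B_{\ell_\omega(t)}-b)\,dt+W ,
\]
continued after $\mathsf t$ by independent noise. The records are i.i.d.\ and determine the observation.

We bound the Fisher information for $y$ in one record. The law of $(\tau,b)$ does not depend on $y$, so we condition on it. The density of $(\mathsf t,\Y^\circ)$ is then $\E_yF(\omega)$, where $F(\omega)=q(\mathsf t-|\omega|)f_\omega(\Y^\circ)$ and $f_\omega$ is the positive density of a Gaussian law with respect to Wiener measure.

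\emph{Step 2: adding one trap.} Let $\omega'$ be $\omega$ with an extra trap of length $u\le1$ at operational time $s$. For $x>1$,
\[
|q(x-u)/q(x)-1|\le Cu/\min(1,x-1),
\]
and $q(x-u)=0$ whenever $q(x)=0$. So the chi-square divergence between the first factors of $F(\omega')$ and $F(\omega)$ is at most $Cu^2$.

For the second factors, note that $0\le\ell_\omega(t)-\ell_{\omega'}(t)\le\ell_\omega(t)-\ell_\omega(t-u)$, and that the right side has integral $u\tau$. The signal in $\Y^\circ$ has mean $b(\ell_\omega/\tau-1)$, and its operator $H$ has kernel $(t,s')\mapsto\one\{s'\le\ell_\omega(t)\}-\ell_\omega(t)/\tau$. Hence $\|E\|_\HS^2\le d\,u\tau$ and $\|\mu'-\mu\|_2^2\le|b|^2u$. By Lemma \ref{lem:gauss}, $\beta\le1/2$ whenever
\[
u\le u_*:=c/(1+\tau+|b|^2).
\]

We also need a finer bound. The covariance kernel of the signal is $\ell_\omega(t)\wedge\ell_\omega(t')-\ell_\omega(t)\ell_\omega(t')/\tau$. It is $1$-Lipschitz in each clock value, and for both configurations it vanishes outside $[0,|\omega|+1]^2$. Therefore
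\[
\beta^2\le C(1+|\omega|+|b|^2\tau^{-2})\,\|\ell_\omega-\ell_{\omega'}\|_2^2 .
\]
If $D^\omega$ is the subordinator with the jumps $\omega$, then $\ell_\omega(t)-\ell_\omega(t-u)=\int_0^\tau\one\{t-u<D^\omega_{s_1}\le t\}ds_1$, and so
\[
\|\ell_\omega-\ell_{\omega'}\|_2^2\le2u\iint_{0\le s_1<s_2\le\tau}\one\{D^\omega_{s_2}-D^\omega_{s_1}\le u\}\,ds_1ds_2 .
\]
Given the event in the indicator, $|\omega|$ has mean at most $1+C\tau$, by independence of increments. Also
\[
\int_0^\tau\PP(D_{s_1}^\omega\le u)\,ds_1\le e\int_0^\tau\E e^{-D^\omega_{s_1}/u}ds_1\le C\Big(\int_{u/2}^u\pi^y\Big)^{-1}\le Cu^{\alpha_-}.
\]
The variables $\mathsf t$ and $\Y^\circ$ are independent given $\omega$. Writing $\mathcal R_{s,u}=F(\omega')/F(\omega)$, we conclude that
\begin{equation}\label{eq:addone}
\E_y[(\mathcal R_{s,u}-1)^2\mid\tau,b]\le C(1+\tau^2+|b|^2/\tau)\,u^{1+\alpha_-},\qquad u\le u_* .
\end{equation}

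\emph{Step 3: the score.} The intensities $\pi^y$ differ only on a set of finite mass. So the law of $\omega$ has score $\iint\dot\psi\,d\tilde\omega$, where $\tilde\omega$ is the compensated point measure. Apply the Mecke formula (see \cite{last}) to the part with $u\le u_*$. It shows that the score of the record is the conditional expectation of $\mathtt T_1+\mathtt T_2$ given the record, where
\[
\mathtt T_1=\iint_{u>u_*}\dot\psi\,d\tilde\omega,\qquad
\mathtt T_2=\int_0^\tau\!\!\int_0^{u_*}(\mathcal R_{s,u}-1)\,\dot\psi(u)\pi^y(u)\,du\,ds .
\]
We have $\dot\psi^2\pi^y\le C|z|^2u^{-2}$, and $\mathtt T_1=0$ unless $u_*<\epsilon$. Hence $\E\mathtt T_1^2\le C|z|^2\epsilon\,\E[\tau u_*^{-2}]\le C|z|^2\epsilon$. By \eqref{eq:addone} and Minkowski's inequality, for large $n$,
\[
\|\mathtt T_2\|_2\le C|z|\int_0^\epsilon(1+|\log u|)\,u^{(1+\alpha_-)/2-1-\alpha_+}du\le C|z|\epsilon^{(1-\alpha_0)/4}.
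\]
Integrating the square root of the information over $y$, the Hellinger distance between the laws of a record at $y=0$ and $y=1$ is at most $C|z|\epsilon^{(1-\alpha_0)/4}$.

\emph{Step 4: conclusion.} A buffer is longer than $T$ with probability at least $c/N$. So the first $\lceil RN\rceil$ blocks cover $[0,T]$, except with probability at most $e^{-cR}$. Since $|z|\le rN^{-1/2}$, for $R\ge1$,
\[
\|\Q[\pi_z^{\epsilon'}]-\Q[\pi_z^\epsilon]\|\le Ce^{-cR}+Cr\sqrt R\,\epsilon^{(1-\alpha_0)/4},
\]
uniformly in $\epsilon'$. As $\epsilon'\to0$, $\Q[\pi_z^{\epsilon'}]$ converges weakly to $\Q[\pi_z]$. The bound passes to the limit by lower semicontinuity. Now let $\epsilon\to0$ and then $R\to\infty$.
\end{proof}

\subsection{A Conditional Central Limit Theorem}

We work under $\Q_{\theta_0}$ and use the same $(B,D,W)$ for every $n$. In the original units, $\Y\to\int_0^\cdot X_t\,dt$ uniformly on $[0,1]$. Approximating Borel sets by continuity sets gives the following recovery property.
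\begin{itemize}
\item[(R)] Every measurable function of $X|_{[0,1]}$ with values in a separable metric space is a limit in probability of functions of $\Y$. The same holds if a fixed random vector is adjoined to both $X$ and $\Y$.
\end{itemize}
In particular (R) applies to $L|_{[0,1]}$, which is a multiple of the quadratic variation of $X$.

Fix $\epsilon$; constants in this subsection may depend on it. Put
\[
\psi(u)=\nabla_z\log\pi_z(u)|_{z=0}\,\one\{u>\epsilon\},\qquad \Sigma=\int\psi\psi^\top\pi_0 .
\]
In rescaled units, let $\mathcal M_s$ be the compensated sum of $\psi$ over the traps up to operational time $s$. The observation ends at the stopping time $\mathsf s=NL_1$. Define
\[
S=N^{-1/2}\mathcal M_{\mathsf s-},\qquad \Delta_n^\epsilon=\E[S\mid\Y].
\]
The variable $S$ is a function of $L|_{[0,1]}$. It is bounded in $L^4$, because $\int|\psi|^p\pi_0<\infty$ for all $p\ge1$.

The process $(N^{-1/2}\mathcal M_{Ns},D_s)_{s\ge0}$ is a L\'evy process whose first component converges in law to a Brownian motion with covariance $\Sigma$. In any joint limit this Brownian motion is independent of the pure-jump process $D$, and the pair is independent of $B$. Hence
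\begin{equation}\label{eq:stable}
S\to(L_1\Sigma)^{1/2}\zeta\quad\text{stably with respect to }(B,D).
\end{equation}

For $M\ge1$, let $\varphi_M$ be the uniform density on $[M,2M]$. In rescaled units, independently \emph{mark} each trap of length $u$ with probability
\[
c_0M^{-\alpha_0}(\varphi_M*\varphi_M)(u)/\pi_0(u),\qquad c_0=\frac{\alpha_0}{16\,\Gamma(1-\alpha_0)} .
\]
This number is at most one and depends only on $u/M$. Place a \emph{cut} inside each marked trap, so that its two parts have the law of two independent $\varphi_M$ variables given their sum. Marked traps then arrive at rate $c_0M^{-\alpha_0}$, and their two parts are independent. Let $\mathcal G_M$ be the $\sigma$-field generated by $\Y$, the cuts in $[0,T]$, and the values of the signal at those cuts.

\begin{lem}\label{lem:cuts}
Let $M=\eta T$ with $\eta\in(0,1)$ fixed. Uniformly over functions $F$ of $L|_{[0,1]}$ with $|F|\le1$,
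\[
\E\big|\E[F\mid\mathcal G_M]-\E[F\mid\Y]\big|\to0 .
\]
\end{lem}

\begin{proof}
We use the following fact twice. Suppose that the conditional law of $U$ given $(V,V')$ is within expected distance $\delta$ of a kernel that depends only on $V'$. Then $\E|\E[F(V)\mid V',U]-\E[F(V)\mid V']|\le2\delta$. Indeed, if $U$ were drawn from the kernel, then $F(V)-\E[F(V)\mid V']$ would be orthogonal to every bounded function of $(V',U)$.

Work in the original units. The finite vector $\mathsf c$ of cuts in $[0,1]$ can then be taken not to depend on $n$. Its conditional law given $(X|_{[0,1]},\Y)$ depends only on $X|_{[0,1]}$ and has a density on the disjoint union of the cubes $[0,1]^k$, $k\ge0$. By (R), this random element of $L^1$ is a limit in probability of functions of $\Y$. So adjoining $\mathsf c$ to $\Y$ has a vanishing effect.

Next condition on $(L,\mathsf c)$, and treat one coordinate of $X$ at a time. Let $s_i=L_{\mathsf c_i}$, and let $u_i$ be the length within $[0,1]$ of the trap that contains $\mathsf c_i$. The $s_i$ are positive and distinct. Given $\Y$ as well, the vector $(X_{\mathsf c_i})_i$ is Gaussian, with some mean $\mathsf m_n$ and a covariance $\mathsf C_n$ that does not depend on $\Y$. The Cameron--Martin norm of the conditional law of $\sigma_0B$ gives
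\[
x^\top\mathsf C_n^{-1}x=\min\Big\{\sigma_0^{-2}\int f'(s)^2ds+n\nu^{-2}\int_0^1f(L_t)^2dt\;:\;f(0)=0,\ f(s_i)=x_i\text{ for all }i\Big\}.
\]
The second integral is at least $\sum u_ix_i^2$. It approaches this value when $f$ is a sum of narrow tent functions at the $s_i$. Hence $n\mathsf C_n\to\operatorname{diag}(\nu^2/u_i)$.

Let $J_i\subset[0,1]$ be the largest interval inside trap $i$ with endpoints in $2^{-r}\mathbb Z$. The average $\hat x_i=|J_i|^{-1}\int_{J_i}d\Y$ estimates $X_{\mathsf c_i}$ with mean square error $\nu^2/(n|J_i|)$. By orthogonality,
\[
n\,\E[(\hat x_i-\mathsf m_{n,i})^2\mid L,\mathsf c]\to\nu^2(|J_i|^{-1}-u_i^{-1}).
\]
So the expected distance between $\mathcal N(\mathsf m_n,\mathsf C_n)$ and $\bigotimes_i\mathcal N(\hat x_i,\nu^2/(n|J_i|))$ vanishes as $n\to\infty$ and then $r\to\infty$. For fixed $r$, the list $(J_i)$ is a discrete function of $(X,\mathsf c)$. By (R), it agrees with a function of $(\Y,\mathsf c)$ with probability tending to one. The fact above now applies with $V=L$ and $V'=(\Y,\mathsf c)$.
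\end{proof}

\begin{lem}\label{lem:clt}
There is a matrix $0\preceq\Xi\preceq\Sigma$, depending only on $(\alpha_0,d,\epsilon)$, such that for each $v\in\R^2$,
\begin{equation}\label{eq:cclt}
\E[e^{iv^\top(S-\Delta_n^\epsilon)}\mid\Y]\to e^{-L_1v^\top\Xi v/2}\quad\text{in probability}.
\end{equation}
With $I^\epsilon=\Sigma-\Xi$, we have $\Delta_n^\epsilon\to(L_1I^\epsilon)^{1/2}\zeta$ stably with respect to $X|_{[0,1]}$.
\end{lem}

\begin{proof}
\emph{Step 1: independent pieces.} Let $1\le M\le T$ and $\eta=M/T$, and extend the rescaled model to all times. The cuts divide it into independent pieces, which are identically distributed from the second one onwards. Let $\tau_k$ be the operational length of piece $k$. Let $S_k$ be $N^{-1/2}$ times the compensated sum of $\psi$ over its unmarked traps, and $S_k^*$ the supremum of the modulus of the corresponding running sum. Let $\mathbf b_k$ consist of the duration of the piece, the increment of the signal over it, and the observation on it with the initial signal value subtracted.

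Let $k_*$ be the index of the piece that contains $T$. It is a stopping time for the sequence of pieces, and $\E k_*\le1+c_0M^{-\alpha_0}\E\mathsf s\le C\eta^{-\alpha_0}$. Since $\tau_k$ is exponential with mean $M^{\alpha_0}/c_0$, we have $\E(S_k^*)^p\le C\eta^{p\alpha_0/2}$ for $p\in\{2,3,4\}$. Wald's identity gives
\begin{equation}\label{eq:wald}
\E\sum_{k\le k_*}\big\{(S_k^*)^4+(\tau_k/N)^2\big\}\le C\eta^{\alpha_0},\qquad \E\sum_{k\le k_*}|S_k|^3\le C\eta^{\alpha_0/2}.
\end{equation}
The compensated sum over marked traps has variance at most $CM^{-\alpha_0}\log^2(4M)$ per unit of operational time. By Doob's inequality and \eqref{eq:wald},
\begin{equation}\label{eq:Ssum}
\Big\|S-\sum_{k<k_*}S_k\Big\|_2\le C\varepsilon_{M,T},\qquad \varepsilon_{M,T}:=(M/T)^{\alpha_0/4}+M^{-\alpha_0/2}\log(4M).
\end{equation}

Put $V_k=\Cov(S_k\mid\mathbf b_k)$ and $\Xi_M=N\,\E V_2/\E\tau_2$. This matrix does not depend on $T$, and $0\preceq\Xi_M\preceq\Sigma$. For $k\ge2$ the matrices $V_k-\Xi_M\tau_k/N$ are i.i.d.\ and centered. Apply Wald's second identity to their sum up to $k_*$, and use \eqref{eq:wald} for the first and last pieces. Since $\sum_{k<k_*}\tau_k\le NL_1\le\sum_{k\le k_*}\tau_k$, we obtain
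\begin{equation}\label{eq:Vsum}
\Big\|\sum_{k<k_*}V_k-L_1\Xi_M\Big\|_2\le C\eta^{\alpha_0/2}.
\end{equation}

\emph{Step 2: conditioning on $\mathcal G_M$.} This $\sigma$-field is contained in the one generated by all the $\mathbf b_k$, and it determines $k_*$ and $\mathbf b_1,\dots,\mathbf b_{k_*-1}$. So given $\mathcal G_M$, the $S_k$ with $k<k_*$ are independent, and each has its conditional law given $\mathbf b_k$. Lyapunov's bound for characteristic functions and \eqref{eq:wald}--\eqref{eq:Vsum} yield
\begin{align}
\E\Big|\E[e^{iv^\top S}\mid\mathcal G_M]-\exp\big\{iv^\top\E[S\mid\mathcal G_M]-\tfrac12L_1v^\top\Xi_Mv\big\}\Big|&\le C_v\,\varepsilon_{M,T},\label{eq:B1}\\
\big|\E\Cov(S\mid\mathcal G_M)-\Xi_M\,\E L_1\big|&\le C\varepsilon_{M,T}.\label{eq:B2}
\end{align}

\emph{Step 3: convergence of the covariance.} Let $\Xi^{(n)}=\E\Cov(S\mid\Y)/\E L_1$. Further conditioning reduces an expected covariance. Apply \eqref{eq:B2} with $M$ fixed, and then let $M\to\infty$. This gives
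\[
\liminf_nv^\top\Xi^{(n)}v\ge\limsup_Mv^\top\Xi_Mv .
\]
For $M=\eta T$, Lemma \ref{lem:cuts} and the $L^4$ bound on $S$ give $\E[S\mid\mathcal G_M]-\Delta_n^\epsilon\to0$ in $L^2$. So by \eqref{eq:B2},
\[
\limsup_n|\Xi^{(n)}-\Xi_{\eta T}|\le C\eta^{\alpha_0/4}.
\]
As $\eta$ is arbitrary, the two displays show that $v^\top\Xi^{(n)}v\to\limsup_Mv^\top\Xi_Mv$ for every $v$. Thus $\Xi^{(n)}$ has a limit $\Xi$ with the stated dependence. Now take $M=\eta T$ in \eqref{eq:B1}, apply Lemma \ref{lem:cuts}, and let $\eta\to0$. This proves \eqref{eq:cclt}.

\emph{Step 4: stable convergence.} Let $F$ be a bounded function of $X|_{[0,1]}$ that vanishes when $L_1$ is large, and put $F'=Fe^{L_1v^\top\Xi v/2}$. By \eqref{eq:cclt}, (R) and \eqref{eq:stable}, in that order,
\[
\E[Fe^{iv^\top\Delta_n^\epsilon}]=\E\big[F'\,\E[e^{iv^\top S}\mid\Y]\big]+o(1)=\E[F'e^{iv^\top S}]+o(1)\to\E[Fe^{-L_1v^\top I^\epsilon v/2}].\qedhere
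\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lamn}}

Let $v=v_n$ be bounded. Write $\mathcal L_n(v)=d\Q[\pi_z]/d\Q[\pi_0]$ and $\mathcal L_n^\epsilon(v)=d\Q[\pi_z^\epsilon]/d\Q[\pi_0]$.

\emph{Step 1: fixed $\epsilon$.} We have $\mathcal L_n^\epsilon(v)=\E[\mathcal E_n\mid\Y]$, where $\mathcal E_n$ is the likelihood ratio of the Poisson process of traps up to the stopping time $\mathsf s$. Put $f=\log(\pi_z^\epsilon/\pi_0)$, so that $f=z^\top\psi+O(|z|^2)\one\{u>\epsilon\}$. Then $\log\mathcal E_n$ is the compensated sum of $f$ up to $\mathsf s$, minus $\mathsf s\int(e^f-1-f)\pi_0$. The trap at time $\mathsf s$ contributes $O_P(N^{-1/2}\log T)$. Therefore
\[
\log\mathcal E_n=v^\top S-\tfrac12L_1v^\top\Sigma v+o_P(1).
\]
By \eqref{eq:stable}, every limit law of $\mathcal E_n$ has mean one, so $\mathcal E_n$ is uniformly integrable. By (R), we may replace $L_1$ in the exponent by a function of $\Y$. By \eqref{eq:cclt}, the conditional law of $S-\Delta_n^\epsilon$ converges weakly, in probability, to $\mathcal N(0,L_1\Xi)$. Compute $\E[\min(\mathcal E_n,R)\mid\Y]$ with this limit law and let $R\to\infty$. We obtain
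\begin{equation}\label{eq:epslamn}
\log\mathcal L_n^\epsilon(v)=v^\top\Delta_n^\epsilon-\tfrac12L_1v^\top I^\epsilon v+o_P(1).
\end{equation}

\emph{Step 2: letting $\epsilon\to0$.} By Lemma \ref{lem:short}, $\limsup_n\E|\mathcal L_n(v)-\mathcal L_n^\epsilon(v)|\to0$ as $\epsilon\to0$. For fixed $v$, the limit law of $\mathcal L_n^\epsilon(v)$ is that of $\exp\{\sqrt{xL_1}\,\zeta_1-xL_1/2\}$ with $x=v^\top I^\epsilon v$. These laws are therefore Cauchy in the $1$-Wasserstein distance as $\epsilon\to0$, and their limit has mean one. The law concentrates at zero as $x\to\infty$, and its moment of order $1/2$ is $\E e^{-xL_1/8}$, which is strictly decreasing in $x$. Hence $v^\top I^\epsilon v$ has a finite limit for every $v$. Define $I=\lim_{\epsilon\to0}I^\epsilon$.

The right side of \eqref{eq:epslamn} is now asymptotically tight, uniformly in small $\epsilon$. So $\log\mathcal L_n(v)-\log\mathcal L_n^\epsilon(v)\to0$ in probability as $n\to\infty$ and then $\epsilon\to0$. Let $\Delta_n$ have the coordinates $\frac12\log\{\mathcal L_n(\mathbf e_j)/\mathcal L_n(-\mathbf e_j)\}$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Then $\Delta_n-\Delta_n^\epsilon\to0$ in the same sense. Consequently
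\begin{equation}\label{eq:qlamn}
\log\mathcal L_n(v)=v^\top\Delta_n-\tfrac12L_1v^\top Iv+o_P(1),\qquad \Delta_n\to(L_1I)^{1/2}\zeta\ \text{ stably}.
\end{equation}
By Le Cam's first lemma, $\Q_{\theta_n(v)}$ and $\Q_{\theta_0}$ are mutually contiguous.

\emph{Step 3: discrete data and drift.} The density in \eqref{eq:girs} is
\[
G_\theta=\exp\Big\{\sigma^{-1}\int_0^{L_1}a(\sigma B_s)^\top dB_s-\tfrac12\sigma^{-2}\int_0^{L_1}|a(\sigma B_s)|^2ds\Big\},
\]
or its average over the prior on $a$. It is a function of $X|_{[0,1]}$. For $\delta>0$, choose a bounded continuous function $\varphi$ on $C[0,1]$ with $\E|G_{\theta_0}-\varphi(\int_0^\cdot X_t\,dt)|<\delta$.

Let $\theta_n\to\theta_0$. Couple the clocks so that they converge uniformly on $[0,1]$, and keep the same $B$. Then $G_{\theta_n}\to G_{\theta_0}$ in $L^1$, and the observed process converges uniformly to $\int_0^\cdot X_t\,dt$. Hence $\limsup_n\|\PP_{\theta_n}-\varphi\,\PP^0_{\theta_n}\|\le\delta$. By Lemma \ref{lem:equiv},
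\[
\limsup_n\|\PP_{\theta_n}-\varphi\,\Q_{\theta_n}\|\le\delta .
\]
Let $\delta$ decrease slowly with $n$, and use the contiguity from Step 2. It follows that both $d\PP_{\theta_n(v)}/d\Q_{\theta_n(v)}$ and $d\PP_{\theta_0}/d\Q_{\theta_0}$ converge in $\Q_{\theta_0}$-probability to $G_{\theta_0}>0$. The second convergence also holds in $L^1$.

Thus $\PP_{\theta_0}$ and $\Q_{\theta_0}$ are mutually contiguous, and $\log(p_{\theta_n(v)}/p_{\theta_0})=\log\mathcal L_n(v)+o_P(1)$. By the joint statement in Lemma \ref{lem:equiv} and by \eqref{eq:girs}, the expansion in \eqref{eq:qlamn} holds under $\PP_{\theta_0}$. The limit law is tilted by $G_{\theta_0}$. This leaves it unchanged, because the convergence is stable and $\E[G_{\theta_0}\mid D]=1$.

\emph{Step 4: non-degeneracy.} Suppose that $v^\top Iv=0$ for some $v\ne0$. Then $p_{\theta_n(tv)}/p_{\theta_0}\to1$ in probability for every $t$, so $\|\PP_{\theta_n(tv)}-\PP_{\theta_0}\|\to0$. For large $t$ this contradicts \eqref{eq:accept} and Lemma \ref{lem:test}. Hence $I$ is positive definite.

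Finally, let $l_n(v)$ be the log-likelihood ratio of $Y_{1:n}$ for zero drift. Redefine $\Delta_{n,j}=\{l_n(\mathbf e_j)-l_n(-\mathbf e_j)\}/2$ and put $\Lambda_n=|l_n(\mathbf e_1)+l_n(-\mathbf e_1)|/I_{11}$. These functions of $Y_{1:n}$ differ from the previous $\Delta_n$ and from $L_1$ by $o_P(1)$. \qed

\subsection{Proofs of Theorem \ref{thm:bvm} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
We follow the testing argument of \cite[Chapter 10]{vdv}. By \eqref{eq:girs}, the laws at $\theta_0$ for different drifts are mutually contiguous. So we may assume that the likelihood is correctly specified. Put
\[
f_n(v)=\frac{p_{\theta_n(v)}(Y_{1:n})\,\overline\pi(\theta_n(v))}{p_{\theta_0}(Y_{1:n})\,\overline\pi(\theta_0)},\qquad
\tilde f_n(v)=\exp\{v^\top\Delta_n-\tfrac12\Lambda_nv^\top Iv\},
\]
with $f_n(v)=0$ if $\theta_n(v)\notin\Theta$. Since $\int\tilde f_n$ is bounded away from zero in probability, it suffices to show that $\int|f_n-\tilde f_n|\to0$ in probability.

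Fix $v$. By Theorem \ref{thm:lamn}, $f_n(v)-\tilde f_n(v)\to0$ in probability and $f_n(v)$ is uniformly integrable. The difference therefore tends to zero in $L^1$ on each event $\{|\Delta_n|\le R\}$. By dominated convergence, $\int_{|v|\le r}|f_n-\tilde f_n|\to0$ in probability for each $r$.

For the tails, Lemma \ref{lem:test} gives
\[
\E_{\theta_0}\Big[\one_{\mathcal A_R(\theta_0)}\int_{|v|>r}f_n(v)\,dv\Big]\le C_R\int_{|v|>r}|v|^{-3}dv\le C_R/r .
\]
By \eqref{eq:accept}, the event $\mathcal A_R(\theta_0)$ has probability close to one when $R$ is large. The integral of $\tilde f_n$ over $|v|>r$ is also small in probability for large $r$, because $L_1>0$ and $I$ is positive definite. Let $n$, $r$ and $R$ tend to infinity, in that order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use the local asymptotic minimax theorem for LAMN families \cite{jeg}. For a family with limiting information $\mathcal J$, it states that any estimator $\check v_1$ of $v_1$ satisfies
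\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|v|\le R}\E_{\theta_n(v)}\mathsf w(|\check v_1-v_1|)\ge\E\,\mathsf w(|(\mathcal J^{-1/2}\zeta)_1|).
\]
Here $\mathcal J=L_1I$. At $\theta_n(v)$ we have $\sqrt N(\alpha-\alpha_0)=v_1$ and $\sqrt N\log(\sigma^2/\sigma_0^2)/\log T=v_1+v_2/\log T$. Since $\mathsf w$ is uniformly continuous, both lower bounds follow.

By Theorem \ref{thm:bvm}, the posterior medians of $v_1$ and of $v_1+v_2/\log T$ both equal $((\Lambda_nI)^{-1}\Delta_n)_1+o_P(1)$. By contiguity this also holds under $\theta_n(v_n)$, for any bounded $v_n$. By Le Cam's third lemma, $(\Lambda_nI)^{-1}\Delta_n-v_n$ then converges in law to $(L_1I)^{-1/2}\zeta$. This gives equality.
\end{proof}

\end{document}
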